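# A Short Convergence Proof for the Block Coordinate Descent BFGS Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Yao and O'Neill: Block BFGS with a Wolfe line search and uniform block sampling converges almost surely under strong convexity. One telescoping sum shows that the sampled block gradients tend to zero on average, whatever the order of the blocks. One conditional expectation transfers this to the full gradient. No stepsize bounds or per-block estimates are needed. The same argument proves the non-smooth, strongly convex version of the theorem without constructing a smooth extension.

## 1 Background

The global convergence theory of BFGS on convex functions rests on comparing the trace of the Hessian approximation with its determinant. This idea is due to Powell [2] and was developed by Byrd, Nocedal, and Yuan [3]. In [4], Byrd and Nocedal merged the two quantities into the potential

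$$\psi(B)=\operatorname{tr}B-\log\det B .$$

It gives short proofs for ordinary BFGS; see [5, Theorem 6.5] and the recent note of Ding, Jin, Yang, and Zhou [6].

In [1], Yao and O'Neill introduce *Block BFGS*, which moves one random block of variables at a time and keeps a separate BFGS matrix for each block. Their main result, Theorem D.1, is almost sure convergence under strong convexity. Their Theorem E.1 extends it to non-smooth objectives.

Blocks add a real difficulty. The classical conclusion is that the gradient used by the method is small infinitely often. With blocks, this allows different blocks of the gradient to be small at different times, while the full gradient stays large.

The argument in [1, Appendices B–D], the only one we know for this theorem, follows [3]. It bounds the stepsizes from both sides, bounds their products block by block, and extracts a subsequence of good steps for each block. Two steps are incomplete as written. The divergent sum in its inequality (D.11) is offset by a term that also diverges. Moreover, the subsequences for different blocks are not shown to share an accumulation point.

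We prove instead that the sampled gradients are small *on average* (Lemma 3.1). Averages pass directly through random sampling, so good steps never have to be selected, counted, or matched across blocks.

The ingredients are classical. The one-step estimate (3.3) is that of Byrd and Nocedal, and Lemma 3.1 is an averaged relative of their theorem that most BFGS steps have good angles [4, Theorem 2.1]. Passing from sampled to full gradients by conditional expectation is standard in coordinate descent [7]. Seraghiti [8] likewise first bounds an average of sampled gradients, for an AdaGrad-type method. Our contribution is to join these ingredients through the elementary inequality (3.5). No result of [1] is used.

## 2 Block Coordinate Descent BFGS

### 2.1 Problem Definition

Let $F=f+g$, where $f,g:\mathbb R^p\to\mathbb R$ are convex and $f$ is differentiable. Fix $x_0$ and put $\mathcal D=\{x:F(x)\le F(x_0)\}$. We keep the standing assumption of [1].

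**Assumption 2.1.** *On $\mathcal D$, the function $f$ is twice continuously differentiable and $mI\preceq\nabla^2f\preceq MI$, where $0<m\le M$.*

The set $\mathcal D$ is closed and convex. Integrating along segments gives, for $x,z\in\mathcal D$,

$$f(z)\ge f(x)+\nabla f(x)^\top(z-x)+\tfrac m2\|z-x\|^2, \tag{2.1}$$

$$(\nabla f(z)-\nabla f(x))^\top(z-x)\ge m\|z-x\|^2,\qquad \|\nabla f(z)-\nabla f(x)\|\le M\|z-x\|. \tag{2.2}$$

Adding the subgradient inequality for $g$ to (2.1) gives

$$F(z)\ge F(x)+r^\top(z-x)+\tfrac m2\|z-x\|^2\qquad\text{for all } r\in\partial F(x). \tag{2.3}$$

Taking $x=x_0$ shows that $\mathcal D$ is bounded, hence compact.

### 2.2 Algorithm Description

Split the coordinates into $n_B$ blocks, and let $P_i$ be the orthogonal projection onto block $i$. The method reads only the diagonal blocks of its Hessian approximation, so we take $B_0\succ0$ to be block diagonal.

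Iteration $k$ chooses a block $i_k$ and computes $h_k=P_{i_k}\nabla f(x_k)$. If $h_k=0$, the step is *null*: $x_k$ and $B_k$ are unchanged, and we put $s_k=0$ and $d_k=0$. Otherwise,

$$s_k=-\alpha_kB_k^{-1}h_k,\qquad d_k=-h_k^\top s_k, \tag{2.4}$$

and we set $x_{k+1}=x_k+s_k$ and $y_k=P_{i_k}\big(\nabla f(x_{k+1})-\nabla f(x_k)\big)$. For fixed $0<c_1<c_2<1$, the stepsize $\alpha_k>0$ must satisfy

$$F(x_{k+1})\le F(x_k)-c_1d_k,\qquad y_k^\top s_k\ge(1-c_2)\,d_k. \tag{2.5}$$

These are the Wolfe conditions (2.7)–(2.8) of [1]. Finally,

$$B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{y_ky_k^\top}{y_k^\top s_k}. \tag{2.6}$$

The vectors $s_k$, $B_ks_k$, and $y_k$ are supported on block $i_k$. Thus (2.6) changes only that diagonal block and is exactly the update in [1].

When $g=0$, a stepsize always exists, since a continuously differentiable function that is bounded below along a descent ray admits a Wolfe step [5, Lemma 3.1]. For other $g$ the line search may fail. As is implicit in [1], the theorems concern *infinite runs*, those on which it never fails. After a failure we freeze $x_k$, so that it is defined for all $k$.

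### 2.3 Random Block Sampling

Let $\mathcal F_k$ be the history before $i_k$ is drawn, including $x_k$ and $B_k$. Except in Corollary 3.1, $i_k$ is uniform on $\{1,\dots,n_B\}$ and independent of $\mathcal F_k$.

## 3 Global Convergence Analysis

### 3.1 BFGS Update and Potential

We first recall how $\psi$ changes under an update $B\mapsto B_+$ of the form (2.6), with $B\succ0$ and $y^\top s>0$. Following the product form of [9], put

$$u=\frac{Bs}{\sqrt{s^\top Bs}},\qquad v=\frac{y}{\sqrt{y^\top s}},\qquad J=I+\frac{(v-u)s^\top}{\sqrt{s^\top Bs}}.$$

Then $B_+=B-uu^\top+vv^\top=JBJ^\top$ and $\det J=\sqrt{y^\top s/s^\top Bs}$. Hence $B_+\succ0$ and

$$\psi(B_+)-\psi(B)=\frac{\|y\|^2}{y^\top s}-\frac{\|Bs\|^2}{s^\top Bs}+\log\frac{s^\top Bs}{y^\top s}. \tag{3.1}$$

Also $\psi(B)>0$, because $\lambda>\log\lambda$ for each eigenvalue $\lambda$.

The next lemma involves no objective function, no blocks, and no randomness.

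**Lemma 3.1.** *Let $B_0\succ0$, and consider an infinite sequence of steps. Suppose that, for some constants $m,L>0$, every non-null step satisfies (2.4), (2.6), and*

$$y_k^\top s_k\ge m\|s_k\|^2,\qquad \|y_k\|\le L\|s_k\|,\qquad d_k\le L\|s_k\|^2. \tag{3.2}$$

*If $G=\sup_k\|h_k\|^2$ is finite and $d_k\to0$, then $\frac1K\sum_{k<K}\|h_k\|^2\to0$.*

*Proof.* Put $C=L^2/m+|\log m|$ and $a_k=C+\psi(B_k)-\psi(B_{k+1})$. At a non-null step, apply $-\lambda\le-\log\lambda$ to the middle term of (3.1). By (3.2), and because $B_ks_k$ is parallel to $h_k$,

$$\psi(B_{k+1})-\psi(B_k)\le\frac{L^2}{m}+\log\frac{(s_k^\top B_ks_k)^2}{m\|B_ks_k\|^2\|s_k\|^2}\le C+\log\frac{d_k^2}{\|h_k\|^2\|s_k\|^2}. \tag{3.3}$$

The last fraction is at most $1$ by Cauchy–Schwarz, and at most $Ld_k/\|h_k\|^2$ by (3.2). Therefore

$$a_k\ge0\qquad\text{and}\qquad\|h_k\|^2\le Le^{a_k}d_k. \tag{3.4}$$

Both inequalities also hold at a null step. For every $t>0$, it follows that

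$$\|h_k\|^2\le Le^{t}d_k+\frac Gt\,a_k, \tag{3.5}$$

since the first term suffices when $a_k\le t$ and the second when $a_k>t$.

Now average (3.5) over $k<K$. We have $d_k\to0$, and $\sum_{k<K}a_k\le CK+\psi(B_0)$ by telescoping. Hence

$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\|h_k\|^2\le\frac{GC}{t}.$$

Let $t\to\infty$. □

### 3.2 From Block Gradients to Full Gradients

**Lemma 3.2.** *Let $r_k\in\mathbb R^p$ be $\mathcal F_k$-measurable and uniformly bounded. Then, almost surely,*

$$\frac1K\sum_{k<K}\|P_{i_k}r_k\|^2\to0\quad\Longrightarrow\quad\liminf_{k\to\infty}\|r_k\|=0.$$

*Proof.* The variables $\xi_k=\|r_k\|^2-n_B\|P_{i_k}r_k\|^2$ are uniformly bounded and $\mathcal F_{k+1}$-measurable, and $\mathbb E[\xi_k\mid\mathcal F_k]=0$. They are therefore uncorrelated, and $\frac1K\sum_{k<K}\xi_k$ has second moment $O(1/K)$. So this average tends to zero almost surely along a subsequence of $K$. When the premise holds, $\frac1K\sum_{k<K}\|r_k\|^2\to0$ along the same subsequence, which forces $\liminf_k\|r_k\|=0$. □

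### 3.3 Global Convergence

**Theorem 3.1** (Global convergence of Block BFGS; [1, Theorem D.1])**.** *Under Assumption 2.1, almost every infinite run satisfies*

$$x_k\to x^*\qquad\text{and}\qquad F(x_k)\downarrow F(x^*),$$

*where $x^*$ is the unique minimizer of $f$. In particular, if $g=0$, then almost surely $x_k\to x^*$ and $f(x_k)\downarrow f(x^*)$.*

*Proof.* By (2.5), the values $F(x_k)$ are nonincreasing, the iterates stay in the compact set $\mathcal D$, and $\sum_kd_k<\infty$. Since $P_{i_k}s_k=s_k$, inequalities (2.2) and (2.5) give (3.2) with $L=M/(1-c_2)$.

The gradient of $f$ is bounded on $\mathcal D$. Lemmas 3.1 and 3.2, with $r_k=\nabla f(x_k)$, therefore give $\liminf_k\|\nabla f(x_k)\|=0$ on almost every infinite run. By compactness, a subsequence of the iterates converges to a point $x^*\in\mathcal D$ with $\nabla f(x^*)=0$. This is the unique minimizer of $f$, because $f$ is convex and $\nabla^2f(x^*)\succ0$.

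Convexity also gives $f(x_j)-f(x_{j+1})\le d_j$. Sum over $k\le j<\ell$, let $\ell\to\infty$ along the subsequence, and use (2.1):

$$\tfrac m2\|x_k-x^*\|^2\le f(x_k)-f(x^*)\le\sum_{j\ge k}d_j\longrightarrow0.$$

Thus $x_k\to x^*$, and $F(x_k)\downarrow F(x^*)$ by continuity. □

**The role of $g$.** The proof in [1] also identifies the limit by $\nabla f(x^*)=0$, and Appendix E there calls the theorem the smooth case. We allow any convex $g$ because the standing assumptions do. For $g\ne0$, the limit need not minimize $F$, and $f(x_k)$ need not be monotone.

For example, take $f(x)=x^2/2$, $g(x)=\max\{x,-10x-11\}$, and $c_1=1/4$. Then $-2,3,0,0,\dots$ is a valid run. Its first step increases $f$, and $F$ is minimized at $-1$. Section 4 treats the variant that minimizes $F$.

### 3.4 Sweeps over the Blocks

The pseudocode in [1] uses randomly permuted sweeps rather than independent draws. Lemma 3.1 covers this order too: take $T=2n_B-1$ below.

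**Corollary 3.1.** *Suppose that Assumption 2.1 holds, that $g=0$, and that every block is chosen in any $T$ consecutive iterations. Then every run converges to $x^*$.*

*Proof.* By (2.1) and descent, $\frac m2\|s_k\|^2\le d_k\to0$. Compare each block of $\nabla f(x_k)$ with its value when that block is next chosen. By (2.2),

$$\|\nabla f(x_k)\|\le\sum_{j=k}^{k+T-1}\big(\|h_j\|+n_BM\|s_j\|\big).$$

The averages of the right side tend to zero, by Lemma 3.1 and Cauchy–Schwarz. So $\liminf_k\|\nabla f(x_k)\|=0$, and we conclude as in Theorem 3.1. □

## 4 Global Convergence for Non-smooth Functions

We keep Assumption 2.1, but now base the direction and the line search on $F$. Whenever $F$ is differentiable at $x_k$ and $x_{k+1}$, the step is that of Section 2.2 with $h_k=P_{i_k}\nabla F(x_k)$ and with (2.5) replaced by

$$F(x_{k+1})\le F(x_k)-c_1d_k,\qquad\big(\nabla F(x_{k+1})-\nabla F(x_k)\big)^\top s_k\ge(1-c_2)\,d_k. \tag{4.1}$$

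The vector $y_k$ may be formed from $\nabla F$, as in [1, Appendix E], or from $\nabla f$, as in [1, Algorithm 1]. At all other steps we require only that $F$ does not increase and that $B_{k+1}\succ0$ is block diagonal.

By compactness and (2.3), $F$ has a unique minimizer $x_\star$. In [1], convergence to $x_\star$ is reduced to the smooth case by the method of Guo and Lewis [10], which relies on Yan's extension theorem for convex functions [11]. Lemma 3.1 concerns only the steps actually taken, so we can apply it directly.

**Theorem 4.1** (Non-smooth case; contains [1, Theorem E.1])**.** *Let Assumption 2.1 hold, and let $F$ be twice continuously differentiable on an open set $V$. Almost every infinite run whose accumulation points lie in $V\cup\{x_\star\}$ satisfies $F(x_k)\downarrow\min F$ and $x_k\to x_\star$.*

*Proof.* Let $r_k=\nabla F(x_k)$ if $x_k\in V$, and $r_k=0$ otherwise. These vectors are uniformly bounded, because a finite convex function is Lipschitz near the compact set $\mathcal D$. Fix a run as in the statement for which the implication in Lemma 3.2 holds.

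It suffices to show that $x_\star$ is an accumulation point. Monotonicity then gives $F(x_k)\downarrow F(x_\star)$, and (2.3) with $x=x_\star$ and $r=0$ gives $x_k\to x_\star$.

Suppose it is not. Then the set $A$ of accumulation points is a compact subset of $V$. Choose $\varepsilon>0$ so that $\Omega=\{x:\operatorname{dist}(x,A)\le2\varepsilon\}\subset V$, and choose $M'\ge M$ with $\|\nabla^2F\|\le M'$ on $\Omega$.

For all large $k$ we have $\operatorname{dist}(x_k,A)\le\varepsilon$, so (4.1) applies and $d_k\to0$. By (2.3),

$$\tfrac m2\|s_k\|^2\le F(x_{k+1})-F(x_k)+d_k\le d_k.$$

Hence the segment $[x_k,x_{k+1}]$ eventually lies in $\Omega$. From then on, (3.2) holds with $L=M'/(1-c_2)$ for either choice of $y_k$. Its first inequality follows from (2.2) or from adding two instances of (2.3). The other two follow from the Hessian bounds and (4.1).

Apply Lemma 3.1 to this tail. Finitely many initial terms do not affect the limit of the averages, so Lemma 3.2 gives $\liminf_k\|r_k\|=0$. Thus $\nabla F$ vanishes at some point of $A$. That point is $x_\star$, a contradiction. □

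The hypothesis $\inf_VF=\min F$ in [1, Assumption E.1] is not needed.

## 5 Conclusion

Global convergence of Block BFGS follows from two facts. The sampled gradients vanish on average for every order of the blocks, and uniform sampling preserves mean squares up to the factor $n_B$. Together they give Theorems D.1 and E.1 of [1] for any number of blocks, any positive definite initial matrices, and any Wolfe steps.

### 5.1 Limitations

The paper [1] also states two variants for merely convex objectives, Theorems D.2 and E.2. We do not prove these. Our argument needs positive curvature along the steps to obtain $a_k\ge0$. The argument given in [1] for D.2, on which E.2 depends, inserts a lower bound for the full gradient into a trace identity that contains only the sampled block, so it does not appear to settle them either.

Curvature within each block is enough for our proof. Suppose that $g=0$, that $\mathcal D$ is compact, and that the lower bound in Assumption 2.1 holds only for the diagonal blocks of $\nabla^2f$. Then (3.2) still holds, and the two lemmas give $f(x_k)\downarrow\min f$ almost surely.

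### 5.2 Outlook

It remains to decide whether curvature within the blocks can be dropped. Another question is which non-smooth objectives allow the condition on accumulation points to be removed. Some structure is necessary: Xie [12] shows that even with one block, BFGS can converge to a nonoptimal point of a strongly convex non-smooth function.
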